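# Separating Overdispersion from Latent Heterogeneity in Dynamic Count Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a count-weighted temporal network, excess variability may come from the edge distribution or from unobserved node positions. We determine how accurately these two sources can be told apart. Consider $T\le N$ snapshots of a network with $N$ nodes, whose node effects and $d$-dimensional latent positions change freely over time, and suppose that up to $k$ latent dimensions are weak. If only the variance-to-mean relation is known, the minimax rate for the dispersion ratio is $N^{-1}T^{-1/(2k+2)}$. If the edges are Generalized Poisson with parameter $\theta$, it is $N^{-1}\min\{T^{-1/(2k+2)},\theta^{-1}T^{-1/2}\}$. The parametric rate is therefore lost at the Poisson distribution, where overdispersion is tested, and recovered away from it. Both rates are attained in polynomial time, without knowledge of $k$, through a debiased sum of squared minors. The matching lower bounds come from latent configurations that imitate overdispersion.

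*Keywords:* Generalized Poisson, Incidental Parameters, Latent Space, Minimax Rate, Weak Factors.

## 1 Introduction

Temporal networks of counts arise in transportation, communication and the social sciences. Their heterogeneity is commonly described by node effects and latent positions (Hoff et al., 2002; Sewell and Chen, 2016). Carallo, Casarin and Peruzzi (2026) argue that such variables do not account for all the variability of the weights, and introduce dynamic models with Generalized Poisson (GP) edges.

Their applications also show that the two explanations compete. In their bike-sharing data, the estimated dispersion ratio falls from about 12,300 to about 1,400 when two latent coordinates are added. Their identification results concern the conditional mean, and leave open how well the data separate dispersion from latent structure.

This is an incidental parameter problem (Neyman and Scott, 1948). If the means were known, the dispersion could be estimated at the rate $N^{-1}T^{-1/2}$. However, every snapshot brings order $N$ new parameters, and the variance they can absorb is of order $N^{-1}$, whatever the value of $T$.

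We make three contributions. First, we find the minimax rate when only the variance-to-mean relation is specified. It is $N^{-1}T^{-1/(2k+2)}$, where $k$ is the number of latent dimensions that may be weak. For a planar latent space of unknown strength, the error thus decreases as $T^{-1/6}$ rather than $T^{-1/2}$. Second, we find the rate at every value of the GP parameter, which shows when the GP assumption adds information. Third, we construct estimators that attain these rates adaptively, together with a rate-optimal test of the Poisson latent space model.

Regarding networks, He et al. (2025) and Tian et al. (2026) develop inference for latent positions under a specified edge distribution. Regarding low-rank matrices, the noise level of a single matrix is studied by Chételat and Wells (2014) and Passemier et al. (2017), and count noise by Landa et al. (2022). Weak factors are known to impair inference on panel regression coefficients (Armstrong et al., 2022). We are not aware of earlier minimax rates for a dispersion parameter shared by many snapshots with different latent structures.

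Regarding the methods, the closest work concerns scalar Gaussian mixtures. Lindsay (1989) estimates the common variance by the first root of a moment determinant. Wu and Yang (2020) obtain the optimal rate $n^{-1/(2k)}$ for $k$ components, with a lower bound based on moment matching. We adapt both ideas to a setting where the nuisance is a new matrix at each time and the link is nonlinear. Moment matching for singular values appears in Thépaut and Verzelen (2021), and the expansion of expected squared determinants goes back to Godsil and Gutman (1981). Our GP refinement is a higher-order orthogonal moment (Mackey et al., 2018; Bonhomme et al., 2026). Its degeneracy at the Poisson law parallels the Gaussian obstruction found by Mackey et al.

Section 2 introduces the model classes and Section 3 states the rates. Section 4 presents the estimators and the least favourable networks. Section 5 concludes. All proofs are in the Supplement.

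## 2 Dynamic Latent Space Networks

Let $Y_{ijt}=Y_{jit}$ be the count between nodes $i\ne j$ at time $t=1,\dots,T$, and let $\mathcal F_{t-1}$ denote the past. The conditional means satisfy
$$
\log\mu_{ijt}=\Theta_{ijt}=a_{it}+a_{jt}+\mathbf x_{it}^\top\mathbf x_{jt},\qquad \mathbf x_{it}\in\mathbb R^d. \tag{1}
$$
The vector $\mathbf a_t$ and the $N\times d$ matrix $X_t$ with rows $\mathbf x_{it}^\top$ are unknown and may depend on the past.

For $d=0$, (1) contains the factor and autoregressive specifications $\mathcal M_1$ and $\mathcal M_2$ of Carallo et al. (2026). It also contains their latent position specification $\mathcal M_3$,
$$
\log\mu_{ijt}=\alpha_i+\alpha_j+f_t-\|\mathbf x_{it}-\mathbf x_{jt}\|^2,
$$
as one sees by expanding the square and rescaling the positions.

Write $\iota$ for a vector of ones and $\Pi_G$ for the centering matrix on a node set $G$. Let $\Gamma_t$ be the $d\times d$ Gram matrix of the centered columns of $X_t$. Fix positive constants $B,\kappa,\gamma$ and an integer $0\le k\le d$. We assume the following.

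**A1)** Given $\mathcal F_{t-1}$, the $Y_{ijt}$, $i<j$, are independent with means $\mu_{ijt}$ and variances $\rho\mu_{ijt}$. Moreover, $|\Theta_{ijt}|\le B$ and $\mathbb E(e^{Y_{ijt}/B}\mid\mathcal F_{t-1})\le2$.

**A2)** Every $z$ in the span $\mathcal V_t$ of $\iota$, $\mathbf a_t$ and the columns of $X_t$ satisfies $\max_i z_i^2\le\kappa\|z\|^2/N$.

**A3)** For at least half of the times $t$, the matrix $\Gamma_t$ has at least $d-k$ eigenvalues larger than or equal to $\gamma\sqrt N$.

Assumption A1 implies $\rho\le\bar\rho:=2B^2e^B$, and allows both under- and overdispersion. Assumption A2 is the usual incoherence condition. Assumption A3 is empty for $k=d$. Otherwise it only requires $d-k$ coordinates to have a spread of order $N^{-1/4}$, with an arbitrarily small constant. We call the other $k$ dimensions weak.

Let $\mathcal P_k$ be the class of laws satisfying (1) and A1–A3. The distribution $\mathcal{GP}(\lambda,\theta)$, $0\le\theta<1$, has probability mass function
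$$
p(y;\lambda,\theta)=\lambda(\lambda+\theta y)^{y-1}e^{-\lambda-\theta y}/y!,\qquad y=0,1,\dots
$$
Its mean is $\mu=\lambda/(1-\theta)$, its dispersion ratio is $\rho=(1-\theta)^{-2}$, and its third cumulant is $\mu(3\rho^2-2\rho^{3/2})$. It is the law of a sum of a $\mathrm{Poisson}(\lambda)$ number of independent $\mathrm{Borel}(\theta)$ variables (Consul, 1989). We denote by $\mathcal P_k^{GP}\subset\mathcal P_k$ the subclass with GP edges.

**Definition 1 (Indistinguishability).** Two values $\rho_0,\rho_1$ are *$\varepsilon$-indistinguishable* in a class if some mixture of its laws with dispersion $\rho_0$ is within total variation $\varepsilon$ of some mixture of its laws with dispersion $\rho_1$.

In this case, the two worst-case error probabilities of any test sum to at least $1-\varepsilon$. Likewise, any estimator has error at least $|\rho_1-\rho_0|/2$ with worst-case probability at least $(1-\varepsilon)/2$.

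## 3 Minimax Rates for the Dispersion

Fix $\varepsilon\in(0,1/3)$ and $\bar\theta\in(0,1)$. Positive constants $c,C$ depend only on $d,B,\kappa,\gamma,\varepsilon,\bar\theta$. Throughout, $N$ exceeds such a constant and $1\le T\le N$. For the lower bounds we take $\kappa\ge2^{d+2}(d+1)$ and $B$ sufficiently large in terms of $\bar\theta$. Define
$$
\delta_k=\frac1{N\,T^{1/(2k+2)}},\qquad \delta_k(\theta)=\min\Big\{\delta_k,\ \frac1{\theta N\sqrt T}\Big\},\qquad \delta_k(0)=\delta_k .
$$

### 3.1 Unspecified edge distribution

**Theorem 1 (Variance-to-mean model).**

*i) There is a polynomial-time randomized estimator $\hat\rho$, not depending on $k$, such that for every $k$ and every law in $\mathcal P_k$,*
$$\mathbb P(0\le\rho-\hat\rho\le C\delta_k)\ge1-\varepsilon .$$

*ii) Every $\rho_0\in[1,(1-\bar\theta)^{-2}]$ is $\varepsilon$-indistinguishable in $\mathcal P_k$ from some $\rho_1\in[\rho_0+c\delta_k,\ \rho_0+C\delta_k]$.*

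The parametric rate holds for $k=0$, and in particular for $\mathcal M_1$ and $\mathcal M_2$ under A1–A2. Each weak dimension lowers the exponent of $T$. The other dimensions affect only the constants.

### 3.2 Generalized Poisson edges

**Theorem 2 (GP model).**

*i) There is a polynomial-time randomized estimator $\tilde\rho$, not depending on $k$ or $\theta$, such that for every $k$ and every law in $\mathcal P_k^{GP}$,*
$$\mathbb P\big(0\le\rho-\tilde\rho\le C\delta_k(\theta)\big)\ge1-\varepsilon .$$

*ii) For every $\theta_0\in[0,\bar\theta]$, the value $\rho_0=(1-\theta_0)^{-2}$ is $\varepsilon$-indistinguishable in $\mathcal P_k^{GP}$ from some $\rho_1\in[\rho_0+c\delta_k(\theta_0),\ \rho_0+C\delta_k(\theta_0)]$.*

*For $k=d$, part ii) holds within $\mathcal M_3$, with $\alpha_i=0$ and all positions of size $O(N^{-1/4})$.*

The GP assumption therefore improves the rate exactly when $\theta\gg T^{-k/(2k+2)}$. For $\theta$ bounded away from zero it restores the parametric rate, whatever the number of weak dimensions. By Theorem 1, this gain comes from the shape of the GP law and cannot be obtained from its variance function alone.

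The last assertion shows that a fixed bound on the increments of the trajectories would not remove the difficulty.

**Corollary 1 (Testing and interval estimation).**

*i) The test that rejects when $\hat\rho>1$ has level at most $\varepsilon$ over the Poisson laws in $\mathcal P_d$. It has power at least $1-\varepsilon$ over the laws in $\mathcal P_k$ with $\rho>1+C\delta_k$. No test attains a smaller order of separation, even against GP alternatives.*

*ii) Suppose an interval for $\rho$ has coverage at least $1-\varepsilon$ over $\mathcal P_k^{GP}$. Then, for each $\theta_0\in[0,\bar\theta]$, its length is at least $c\delta_k(\theta_0)$ with probability at least $1-3\varepsilon$ under some law in $\mathcal P_k^{GP}$ with parameter $\theta_0$.*

Part ii) applies to credible intervals under any prior. If $k\ge1$ and $T\to\infty$, intervals of parametric length cannot have uniform frequentist coverage near the Poisson model.

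## 4 Estimation Procedure and Least Favourable Networks

At each time, assign the nodes independently and uniformly to five groups $P,Q,I,J,K$. We drop the time index when describing a single snapshot. If a group is empty, the statistics of that snapshot are set to zero.

### 4.1 Pilot estimate

Let $\|\cdot\|_*$ be the nuclear norm, and let $C_0,C_1$ be the constants fixed in the proof of Lemma 1. The pilot has three steps.

1. Minimize $\sum_{P\times Q}(e^{\Theta_{ij}}-Y_{ij}\Theta_{ij})+C_0\sqrt N\|\Theta\|_*$ over $P\times Q$ matrices with entries in $[-B,B]$. Let $\Theta^\circ$ be a best approximation of the minimizer with rank at most $d+2$.

2. For $i\in I$, let $\hat p_i$ minimize $\sum_{j\in Q}(e^{\phi_j}-Y_{ij}\phi_j)$, where $\phi=\Theta^{\circ\top}p$, subject to $\|p\|^2\le10\kappa/N$ and $\|\phi\|_\infty\le B+C_1\sqrt{10\kappa}$. For $j\in J\cup K$, define $\hat q_j$ in the same way from $\phi=\Theta^\circ q$ and $(Y_{ij})_{i\in P}$.

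3. Let $\hat\Theta_{ij}$ be $\hat p_i^\top\Theta^\circ\hat q_j$ clipped to $[-B,B]$, and put $\hat\mu_{ij}=e^{\hat\Theta_{ij}}$.

No edge of $I\times(J\cup K)$ has been used so far.

**Lemma 1 (Pilot accuracy).** *Given the past, there is an event $\Omega^0$, determined by the split and by $Y_{PQ}$, with probability at least $1-CN^{-2}$ and the following properties. On $\Omega^0$, each of the five groups $G$ satisfies*
$$
\|z_G\|^2\ge\|z\|^2/10\qquad\text{for all }z\in\mathcal V. \tag{2}
$$
*Moreover, $\mathbb E(|\hat\Theta_{ij}-\Theta_{ij}|^p\,1_{\Omega^0}\mid\text{split})\le CN^{-p/2}$ for $i\in I$, $j\in J\cup K$ and $1\le p\le16$.*

### 4.2 Determinantal moment

On $I\times(J\cup K)$, linearize the link by setting
$$
Z_{ij}=\hat\Theta_{ij}+Y_{ij}/\hat\mu_{ij}-1,\qquad \hat V_{ij}=Y_{ij}/\hat\mu_{ij}^2 .
$$
From the block $I\times K$, form
$$
W=\Pi_IZ_{IK}\Pi_K,\qquad L=(\mathrm{Id}+WW^\top/N)^{-1/2}.
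$$
For an $I\times J$ matrix $z$, define
$$
A(z)=N^{-1/2}L\,\Pi_I\,z\,\Pi_J,\qquad \mathcal E(z)=\text{the sum of the squared minors of order $d+1$ of }A(z).
$$
The centering removes the node effects. The matrix $L$ shrinks large latent dimensions to the noise level without removing them, which makes the procedure adaptive.

By the Cauchy–Binet formula, each minor of $A(z)$ is a linear combination of minors of $z$, and is therefore affine in each entry $z_e$. Hence $\mathcal E$ has degree at most two in each entry.

Expand $\mathcal E$ in monomials. Replace each factor $z_e$ of exponent one by $Z_e$, and each factor $z_e^2$ by $Z_e^2-r\hat V_e$. Call the result $F_t(r)$ and set $\bar F=T^{-1}\sum_tF_t$. This polynomial in $r$ is computed in $N^{O(d)}$ operations.

Let $\mathcal G_t$ be generated by the past, the splits up to time $t$, and all edges at time $t$ outside $I\times J$. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal G_t)$.

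**Proposition 1 (Determinantal moment).** *There are events $\Omega_t\in\mathcal G_t$, with $\Omega_t\subset\Omega_t^0$ and $\mathbb P(\Omega_t^c)\le CN^{-2}$, and a variable $\Xi$ with $\mathbb E\,\Xi^2\le C/T$, such that the following hold for all $r\in[0,\rho]$, with $y=N(\rho-r)$.*

*i) On $\Omega_t$, $\ 0\le\mathbb E_tF_t(\rho)\le CN^{-1/2}$.*

*ii) On $\Omega_t$, $\ \mathbb E_tF_t(r)\ge cy^{d+1}$. If $\Gamma_t$ has $d-k$ eigenvalues of at least $\gamma\sqrt N$, then also $\mathbb E_tF_t(r)\ge cy^{k+1}$.*

*iii) $\big|T^{-1}\sum_t1_{\Omega_t}\big(F_t(r)-\mathbb E_tF_t(r)\big)\big|\le\Xi\,(1+y)^d$.*

The exponent in Theorem 1 comes from balancing $y^{k+1}$ against $T^{-1/2}$. For a sufficiently large constant $\tau$, our first estimator is
$$
\hat\rho=\min\{r\in[0,\bar\rho]:\ \bar F(r)\le\tau T^{-1/2}\}.
$$
For GP edges we add a third-order moment:
$$
g_r(Y,u)=(Y-u)^3-3rY(Y-u)+2r^{3/2}Y,\qquad \bar g(r)=\frac1{N^2T}\sum_t\sum_{I\times J}g_r(Y_{ijt},\hat\mu_{ijt}).
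$$
The second estimator is
$$
\tilde\rho=\min\{r\in[0,\bar\rho]:\ \bar F(r)\le\tau T^{-1/2},\ \ \bar g(r)\le\tau N^{-1}T^{-1/2}\}.
$$
In both definitions, the minimum of an empty set is taken to be zero.

### 4.3 Imitating overdispersion

For a node vector $w$ and an edge $e=\{i,j\}$, write $w_e=w_iw_j$. Divide the nodes into $q+1$ classes $S_0,\dots,S_q$, where $q=d-k$, with sizes differing by at most one. Put $w^0=\iota$, and let $w^\ell$ be the indicator of $S_\ell$ for $\ell\ge1$. The baseline intensity $b_e=1+\sum_{\ell\ge1}w_e^\ell\in\{1,2\}$ satisfies
$$
1/b_e=\sum_{\ell=0}^q\chi_\ell w_e^\ell,\qquad \chi_0=1,\quad\chi_\ell=-1/2\ \ (\ell\ge1). \tag{3}
$$

A *spike* consists of a label $(\ell,a)$, with $0\le\ell\le q$ and $a\in(0,1]$, and an independent uniform sign vector $v\in\{-1,1\}^N$. Given a scale $s>0$, its amplitude is $\beta=sa/\sqrt N$ and its direction is the entrywise product $u=w^\ell\circ v$. With $n\le k$ spikes, the intensities are
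$$
\lambda_e=b_e\prod_{l=1}^n(1+\beta_lu_e^l). \tag{4}
$$
Let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance.

**Proposition 2 (Imitation).** *There are a constant $\eta\in(0,1]$ and two priors on (4) with the following property. Let $0<s\le c$ and $h=\eta s^2/N$. Let $\mathsf M_0$ be the mixture of $\bigotimes_e\mathrm{Poisson}(\lambda_e)$ under the first prior. Let $\mathsf M_1$ be the mixture of $\bigotimes_e\mathrm{Poisson}(\lambda_e+\sqrt{hb_e}\,\xi_e)$ under the second prior, where the $\xi_e$ are independent uniform signs. Then*
$$
H(\mathsf M_0,\mathsf M_1)\le C\big(s^{2k+2}+s^2N^{-1/2}\big).
$$

Thus $k$ weak dimensions reproduce independent edge-level noise up to order $2k+1$ in $s$. The GP law is itself a Poisson mixture (Joe and Zhu, 2005). The next lemma is a local, quantitative form of this fact.

**Lemma 2 (Local mixture).** *Let $\lambda,b\in[1/2,3]$, $\theta_0\in[0,\bar\theta]$, $0<h\le c$ and $\theta_1=\theta_0+h/2$. Then*
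$$
H\Big(\mathcal{GP}\big(\lambda\tfrac{1-\theta_1}{1-\theta_0},\theta_1\big),\ \tfrac12\sum_\pm\mathcal{GP}\big(\lambda\pm\sqrt{hb},\theta_0\big)\Big)\le Ch\,(\theta_0+h+|\lambda-b|).
$$

## 5 Conclusion

Overdispersion can be separated from time-varying latent structure with an error of smaller order than the variance that this structure can absorb. The precision is governed by the number of weak dimensions and, for GP edges, by the distance from the Poisson law.

The results assume bounded means, incoherent latent variables, fixed $d$ and $T\le N$. The constants are not optimized and are not uniform as $\theta\to1$. We have not determined the rates for $T\gg N$, nor whether the posterior under a random-walk prior attains the rates found here.

---

# Supplementary Materials

## A Proofs of the results

We use two known inequalities.

First, let $E$ be a matrix with at most $N$ rows and columns, whose entries are independent, centered and uniformly sub-exponential. Then
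$$
\mathbb P(\|E\|_{op}>C\sqrt N)\le CN^{-2}. \tag{A.1}
$$
Indeed, Theorem 1.5 of Latała et al. (2018) states that a symmetric matrix $E$ with independent, centered, bounded entries on and above the diagonal satisfies, for every integer $p\ge1$,
$$
(\mathbb E\operatorname{tr}E^{2p})^{1/2p}\le2\Big(\sum_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^p\Big)^{1/2p}+C\sqrt p\Big(\sum_{i,j}\|E_{ij}\|_\infty^{2p}\Big)^{1/2p}.
$$
To obtain (A.1), truncate the entries at $C\log N$ and recenter them. Then apply this bound to the symmetric dilation with $p=\lceil\log N\rceil$, and use Markov's inequality.

Second, a polynomial $U$ of degree at most two in independent uniform signs satisfies, for $p\ge2$ (O'Donnell, 2014, Theorem 9.21),
$$
\|U\|_{L^p}\le(p-1)\|U\|_{L^2}. \tag{A.2}
$$

For positive semidefinite matrices, $\asymp$ denotes comparison up to constants in the Loewner order. Singular values $\sigma_a$ are listed in decreasing order.

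### Proof of Lemma 1

Work conditionally on the past. Let $U$ have orthonormal columns spanning $\mathcal V$, and let $u_i^\top$ be its rows. By A2, $\|u_i\|^2\le\kappa/N$. The matrix $U_G^\top U_G=\sum_i1_{\{i\in G\}}u_iu_i^\top$ has order at most $d+2$ and mean $\mathrm{Id}/5$. Hoeffding's inequality, applied to each entry, gives (2) with probability at least $1-Ce^{-cN}$. Taking $z=\iota$ shows that $|G|\ge N/10$.

Let $\Omega^0$ be the event that (2) holds and $\|Y_{PQ}-\mu_{PQ}\|_{op}\le C_0\sqrt N$, with $C_0$ given by (A.1). We work on this event.

*Step 1.* We use the standard argument of Negahban and Wainwright (2011). Let $\Delta$ be the error of the penalized minimizer. Let $\Delta_2$ be its projection, on both sides, onto the orthogonal complements of the column and row spaces of $\Theta_{PQ}$, and put $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2(d+2)$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and
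$$\|\Theta_{PQ}\|_*-\|\Theta_{PQ}+\Delta\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_* .$$
Optimality and strong convexity give
$$
\tfrac12e^{-B}\|\Delta\|_F^2\le\langle Y_{PQ}-\mu_{PQ},\Delta\rangle+C_0\sqrt N\big(\|\Delta_1\|_*-\|\Delta_2\|_*\big)\le2C_0\sqrt N\|\Delta_1\|_*\le C\sqrt N\|\Delta\|_F .
$$
Rank truncation at most doubles the error. Hence $\|\Theta^\circ-\Theta_{PQ}\|_F\le C_1\sqrt N$, which fixes $C_1$.

*Step 2.* Put $p_i=U_P(U_P^\top U_P)^{-1}u_i$, and define $q_j$ in the same way from $Q$. Their squared norms are at most $10\kappa/N$, and $z_i=p_i^\top z_P$ for all $z\in\mathcal V$. The rows and columns of $\mathbf a\iota^\top+\iota\mathbf a^\top+XX^\top$ lie in $\mathcal V$, so
$$
\Theta_{iQ}=p_i^\top\Theta_{PQ},\qquad\Theta_{Pj}=\Theta_{PQ}q_j,\qquad\Theta_{ij}=p_i^\top\Theta_{PQ}q_j .
$$
Thus $\phi^*=\Theta^{\circ\top}p_i$ is within Euclidean distance $C_1\sqrt{10\kappa}$ of $\Theta_{iQ}$, and $p_i$ is feasible.

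Let $\hat\phi=\Theta^{\circ\top}\hat p_i$, and let $\omega_i$ be the norm of the projection of $Y_{iQ}-\mu_{iQ}$ onto the row space of $\Theta^\circ$. By strong convexity,
$$
c\|\hat\phi-\phi^*\|^2\le\langle Y_{iQ}-e^{\phi^*},\hat\phi-\phi^*\rangle\le(\omega_i+C)\|\hat\phi-\phi^*\| .
$$
The row space has dimension at most $d+2$ and is independent of $Y_{iQ}$. Rosenthal's inequality therefore gives $\mathbb E\,\omega_i^{16}\le C$. We have shown that
$$\|\hat p_i^\top\Theta^\circ-p_i^\top\Theta_{PQ}\|\le C(1+\omega_i).$$
Likewise, $\|\Theta^\circ\hat q_j-\Theta_{PQ}q_j\|\le C(1+\omega_j')$, with $\mathbb E\,\omega_j'^{16}\le C$.

*Step 3.* We have the identity
$$
\hat p_i^\top\Theta^\circ\hat q_j-\Theta_{ij}=(\hat p_i^\top\Theta^\circ-p_i^\top\Theta_{PQ})\hat q_j+p_i^\top(\Theta_{PQ}-\Theta^\circ)\hat q_j+p_i^\top(\Theta^\circ\hat q_j-\Theta_{PQ}q_j).
$$
Its right-hand side is at most $C(1+\omega_i+\omega_j')N^{-1/2}$ in absolute value. Clipping does not increase the error. ∎

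### Proof of Proposition 1

Given the pilot, the $Z_e$ are independent and uniformly sub-exponential, with means $m_e=\Theta_e+R_e$ and variances $\rho V_e$, where
$$
V_e=\mu_e/\hat\mu_e^2\in[e^{-3B},e^{3B}],\qquad 0\le R_e\le C(\hat\Theta_e-\Theta_e)^2 .
$$
The conditional mean of $\hat V_e$ is $V_e$. By Lemma 1 and Minkowski's inequality, $\mathbb E(\|R\|_F^8\,1_{\Omega^0})\le C$. Define
$$
\Omega=\Omega^0\cap\{\|R\|_F\le N^{1/4}\}\cap\{\|Z_{IK}-m_{IK}\|_{op}\le C\sqrt N\}.
$$
This event belongs to $\mathcal G_t$. Markov's inequality and (A.1) give $\mathbb P(\Omega^c)\le CN^{-2}$. We work on $\Omega$, and from now on $m$ stands for $m_{IJ}$.

*The shrinkage matrix.* Applying (2) to $X\mathbf b-x\iota$ and minimizing over $x\in\mathbb R$ gives
$$\Gamma/10\preceq X_G^\top\Pi_GX_G\preceq\Gamma$$
for each group $G$. For $G\in\{J,K\}$, let
$$H_G=\Pi_I\Theta_{IG}\Pi_G=\Pi_IX_IX_G^\top\Pi_G .$$
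These matrices have rank at most $d$, and both $H_JH_J^\top$ and $H_KH_K^\top$ are $\asymp\Pi_IX_I\Gamma X_I^\top\Pi_I$. The nonzero eigenvalues of the latter are those of $\Gamma^{1/2}X_I^\top\Pi_IX_I\Gamma^{1/2}\succeq\Gamma^2/10$. Hence $\sigma_a(H_J)\ge\sigma_a(\Gamma)/10$.

Put $D=\Pi_Im\Pi_J$ and write $\sigma_a=\sigma_a(D)$. Since $\|D-H_J\|_F\le N^{1/4}$,
$$
\sigma_a\ge\sigma_a(\Gamma)/10-N^{1/4}\quad(a\le d),\qquad\sum_{a>d}\sigma_a^2\le\sqrt N . \tag{A.3}
$$
Also $\|W-H_K\|_{op}\le C\sqrt N$. Consequently, the quadratic forms $\|z\|^2+\|G^\top z\|^2/N$ are comparable for $G=W,H_K,H_J,D$. Inverting gives
$$
L^2\asymp L_0^2:=(\mathrm{Id}+DD^\top/N)^{-1}. \tag{A.4}
$$
In particular, $M=A(m)=N^{-1/2}LD$ satisfies
$$
\|M\|_F^2\le C\sum_a\frac{\sigma_a^2}{N+\sigma_a^2}\le C,\qquad\sum_{a>d}\sigma_a(M)^2\le N^{-1/2}. \tag{A.5}
$$

*An orthogonal expansion.* Define the conditionally centered variables
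$$
\xi_{e,1}=Z_e-m_e,\qquad\xi_{e,2}(r)=(Z_e-m_e)^2-\rho V_e-r(\hat V_e-V_e),
$$
and put $\xi_{e,0}=1$. The substitution defining $F_t(r)$ is linear in each coordinate. It sends $z_e-m_e$ to $\xi_{e,1}$, and $(z_e-m_e)^2$ to $\xi_{e,2}(r)+yV_e/N$. Let
$$\mathcal E_y=\exp\Big(\frac y{2N}\sum_eV_e\partial_e^2\Big)\mathcal E,$$
which is a finite sum. Then
$$
F_t(r)=\sum_{\alpha\in\{0,1,2\}^{I\times J}}\frac{\partial^\alpha\mathcal E_y(m)}{\alpha!}\prod_e\xi_{e,\alpha_e}(r),\qquad\mathbb E_tF_t(r)=\mathcal E_y(m). \tag{A.6}
$$

*Part i).* The quantity $\mathcal E(m)$ is the elementary symmetric polynomial of order $d+1$ in the $\sigma_a(M)^2$. Each of its terms contains an index $a>d$. By (A.5),
$$0\le\mathcal E(m)\le\|M\|_F^{2d}\sum_{a>d}\sigma_a(M)^2\le CN^{-1/2}.$$

*Part ii).* Let $g$ have independent standard Gaussian entries. For $y\ge0$,
$$\mathcal E_y(m)=\mathbb E\,\mathcal E\big((m_e+\sqrt{yV_e/N}\,g_e)_e\big).$$
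If a polynomial $\varphi$ is affine in each variable, then
$$
\mathbb E\,\varphi\big((m_e+\sqrt{v_e}\,g_e)_e\big)^2=\sum_S(\partial_S\varphi(m))^2\prod_{e\in S}v_e , \tag{A.7}
$$
where $S$ runs over sets of entries. This is increasing in each $v_e$. We may therefore replace all the variances by $v=e^{-3B}y/N$. By (A.4) and the monotonicity of eigenvalues, we may also replace $L$ by $L_0$, at the cost of a constant factor.

Choose orthonormal bases of the orthogonal complements of $\iota$ in $\mathbb R^I$ and $\mathbb R^J$ that diagonalize $D$. By Gaussian rotation invariance, it remains to bound from below the expected sum of squared minors of the matrix with entries
$$
\frac{\sigma_a1_{\{a=b\}}+\sqrt v\,g_{ab}}{\sqrt{N+\sigma_a^2}} .
$$
Retain the minors with rows $\{1,\dots,d-k\}\cup I_0$ and columns $\{1,\dots,d-k\}\cup J_0$, where $I_0$ and $J_0$ are sets of $k+1$ indices larger than $d$. There are at least $cN^{2k+2}$ such minors.

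For each of them, retain in (A.7) one set $S$ that matches $I_0$ with $J_0$. Since $\sigma_a^2\le N$ for $a>d$, we obtain
$$
\mathcal E_y(m)\ge cN^{2k+2}\Big(\frac v{2N}\Big)^{k+1}\prod_{a\le d-k}\frac{\sigma_a^2}{N+\sigma_a^2}\ \ge\ c\,y^{k+1}\prod_{a\le d-k}\frac{\sigma_a^2}{N+\sigma_a^2}.
$$
Taking $k=d$ gives the first assertion. The second follows from (A.3).

*Part iii).* Let $\|\cdot\|_{HS}$ be the Euclidean norm of a tensor. We claim that
$$
\|\nabla^j\mathcal E(m)\|_{HS}\le C\qquad\text{for all }j\ge0. \tag{A.8}
$$
By Newton's identities, $\mathcal E$ is a fixed polynomial in the traces $\operatorname{tr}(A^\top A)^l$, $l\le d+1$. The norm $\|\cdot\|_{HS}$ is multiplicative on tensor products. By the product rule, it suffices to prove (A.8) for each trace. For $j=0$ this follows from (A.5).

For $j\ge1$, the $j$th derivative in $A$ at $M$ is a sum of boundedly many forms
$$\operatorname{tr}(B_1M_1\cdots B_jM_j).$$
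Here the $B_i$ are the arguments, possibly permuted and transposed. Each $M_i$ is either an identity matrix of order at most $N$ or a product of copies of $M$ and $M^\top$. The coefficient tensor of such a form is a rearrangement of $M_1\otimes\dots\otimes M_j$, so its norm is $\prod_i\|M_i\|_F\le CN^{j/2}$. The linear map $z\mapsto A(z)$ has norm at most $N^{-1/2}$, and (A.8) follows.

For any polynomial $\varphi$, the Cauchy–Schwarz inequality gives
$$
\Big\|\nabla^j\sum_eV_e\partial_e^2\varphi\Big\|_{HS}\le\Big(\sum_eV_e^2\Big)^{1/2}\|\nabla^{j+2}\varphi\|_{HS}\le CN\|\nabla^{j+2}\varphi\|_{HS}.
$$
Hence (A.8) also holds for $\mathcal E_y$ when $0\le y\le d$.

Now treat $y$ and $r$ as separate variables, and let $U_t(y,r)$ be the sum of the terms with $\alpha\ne0$ in (A.6). Terms with different supports are conditionally orthogonal, and each support carries at most $2^{2d+2}$ terms. Therefore, for $0\le y\le d$ and $0\le r\le d+1$,
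$$
\mathbb E_tU_t(y,r)^2\le C\sum_\alpha(\partial^\alpha\mathcal E_y(m))^2\le C .
$$
The variables $1_{\Omega_t}U_t(y,r)$ are martingale differences. Their average $\bar U(y,r)$ thus has second moment at most $C/T$ at these points.

Since $\mathcal E$ has total degree $2d+2$ and $\alpha\ne0$, the polynomial $\bar U$ has degree at most $d$ in $y$ and at most $d+1$ in $r$. Lagrange interpolation on the grid $\{0,\dots,d\}\times\{0,\dots,d+1\}$ gives
$$|\bar U(y,r)|\le\Xi\,(1+y)^d\qquad(y\ge0,\ 0\le r\le\bar\rho),$$
where $\Xi$ is a constant times the maximum of $|\bar U|$ on the grid. ∎

### Proof of Theorem 1 i)

Since $T\le N$, all the $\Omega_t$ occur with probability at least $1-C/N$. Choose $\tau$ so large that, with probability at least $1-\varepsilon/2$, they all occur and $\Xi\le\tau T^{-1/2}/2$. We also require the bound in Proposition 1 i) to be at most $\tau T^{-1/2}/2$.

On this event $\bar F(\rho)\le\tau T^{-1/2}$, so $\hat\rho\le\rho$. Consider any $r\in[0,\rho]$ with $\bar F(r)\le\tau T^{-1/2}$, and put $y=N(\rho-r)$. By A3 and Proposition 1,
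$$
c\,y^{k+1}(1+y)^{d-k}\le T^{-1}\sum_t\mathbb E_tF_t(r)\le2\tau T^{-1/2}(1+y)^d .
$$
Thus $y^{k+1}\le CT^{-1/2}(1+y)^k$. If $y\le1$, this gives $y\le CT^{-1/(2k+2)}$. If $y>1$, it gives $y\le CT^{-1/2}$. In both cases,
$$
\rho-r\le C\delta_k . \tag{A.9}
$$
Taking $r=\hat\rho$ completes the proof. ∎

### Proof of Theorem 2 i)

For a GP variable with mean $\mu$ and dispersion ratio $\rho$, the first three cumulants give
$$
\mathbb E\,g_r(Y,u)=(\mu-u)^3+3(\rho-r)\mu(\mu-u)+3\mu\int_r^\rho(\rho-\sqrt x)\,dx . \tag{A.10}
$$
For $0\le r\le\rho$, the integral is at least $(\rho-\sqrt\rho)(\rho-r)\ge\theta(\rho-r)$.

The function $g_r$ is a linear combination of three statistics, with coefficients bounded on $[0,\bar\rho]$. The conditionally centered part of $\bar g(r)$ therefore has a supremum over $r$ with second moment at most $C/(N^2T)$.

By Lemma 1 and Markov's inequality, with any prescribed probability less than one, the averages of $|\mu-\hat\mu|^3$ and $|\mu-\hat\mu|$ are at most $CN^{-3/2}$ and $CN^{-1/2}$, respectively. Moreover, $N^{-3/2}\le N^{-1}T^{-1/2}$ and $|I||J|\ge N^2/100$. Hence, with probability at least $1-\varepsilon/2$, we have $\bar g(\rho)\le CN^{-1}T^{-1/2}$ and
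$$
\bar g(r)\ge c\,\theta(\rho-r)-C(\rho-r)N^{-1/2}-CN^{-1}T^{-1/2}\qquad(0\le r\le\rho).
$$
Intersect this event with the one in the previous proof. For $\tau$ large, $\rho$ satisfies both constraints defining $\tilde\rho$, so $\tilde\rho\le\rho$.

By (A.9), $\rho-\tilde\rho\le C\delta_k\le C/N$. The last display then gives $\theta(\rho-\tilde\rho)\le CN^{-1}T^{-1/2}$. ∎

### Proof of Proposition 2

*Step 1: generating functions.* Let $\mathsf P=\bigotimes_e\mathrm{Poisson}(b_e)$, and let $\mathcal L_x$ be the likelihood ratio of $\bigotimes_e\mathrm{Poisson}(b_e+\sqrt{b_e}\,x_e)$ with respect to $\mathsf P$. Direct summation gives
$$\mathbb E_{\mathsf P}\,\mathcal L_x\mathcal L_{x'}=e^{\langle x,x'\rangle}.$$

Equip the power series in $\zeta=(\zeta_e)$ with the norm
$$\Big\|\sum_\alpha c_\alpha\zeta^\alpha\Big\|^2=\sum_\alpha\alpha!\,c_\alpha^2 .$$
The series $e^{\langle x,\zeta\rangle}$ have the same inner products as the $\mathcal L_x$. To a finite mixture over $x$ we associate $\Psi=\mathbb E\,e^{\langle x,\zeta\rangle}$. The distance between two such series equals the $L^2(\mathsf P)$ distance between the corresponding likelihood ratios.

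The squared norm of a homogeneous polynomial of degree $j$ is $j!$ times the squared Euclidean norm of its symmetric coefficient tensor. Symmetrization is a contraction. Hence homogeneous polynomials $F,G$ of degrees $i,j$ satisfy
$$
\|FG\|^2\le\binom{i+j}{i}\|F\|^2\|G\|^2 . \tag{A.11}
$$
Call a series $\sum_js^jF_j$ *regular* if $F_j$ is homogeneous of degree $j$ and $\|F_j\|\le C^{j+1}$, uniformly in $N$. By (A.11), sums and products of boundedly many regular series are regular.

*Step 2: one spike.* For a spike with label $(\ell,a)$, put $z_e=N^{-1/2}\sqrt{b_e}\,u_e$. Since $\mathbb Ez=0$,
$$
\mathbb E_v\,e^{sa\langle z,\zeta\rangle}-1=\sum_{j\ge2}(sa)^j\varphi_{\ell j},\qquad\varphi_{\ell j}=\frac{\mathbb E\langle z,\zeta\rangle^j}{j!}.
$$
If $z'$ is an independent copy of $z$, then $\|\varphi_{\ell j}\|^2=\mathbb E\langle z,z'\rangle^j/j!$. The variable $\langle z,z'\rangle$ is quadratic in the independent signs $v_iv_i'$ and has $L^2$ norm at most $\sqrt2$. By (A.2),
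$$\|\varphi_{\ell j}\|^2\le(\sqrt2\,j)^j/j!\le4^j,$$
so the series is regular.

The products $v_iv_j$ for distinct edges are uncorrelated. Therefore $\varphi_{\ell2}=(2N)^{-1}\sum_eb_ew_e^\ell\zeta_e^2$, and (3) gives
$$
\sum_\ell\chi_\ell\varphi_{\ell2}=\psi:=\frac1{2N}\sum_e\zeta_e^2 . \tag{A.12}
$$
We have $\|\psi\|^2\le1/4$. By (A.11), $\|\psi^j/j!\|^2\le\binom{2j}{j}8^{-j}\le1$. Thus $e^{\eta s^2\psi}$ is regular for $\eta\le1$.

*Step 3: the priors.* Solving a Vandermonde system gives a signed measure $\pi$ on $2k$ fixed points of $(0,1]$ such that
$$\int a^j\,d\pi=1_{\{j=2\}}\qquad(2\le j\le2k+1).$$
For $k=0$, take $\pi=0$. Let $\nu_0$ and $\nu_1$ be the positive and negative parts of the signed measure $\eta\,\chi\otimes\pi$ on the labels. Choose $\eta\in(0,1]$ so that their masses $\tau_0,\tau_1$ are at most $1/2$.

Under prior $i\in\{0,1\}$, draw $n\in\{0,\dots,k\}$ with probability
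$$
\frac{\tau_i^n}{n!}\sum_{j=0}^{k-n}\frac{(-\tau_i)^j}{j!}. \tag{A.13}
$$
Then draw $n$ independent spikes, with labels distributed as $\nu_i/\tau_i$. If $\tau_i=0$, there are no spikes. The numbers (A.13) are nonnegative, sum to one, and give $n=0$ probability at least $1/2$.

First replace (4) by its linearization $b_e(1+\sum_l\beta_lu_e^l)$. Put
$$\Phi_i=\sum_{j\ge2}s^j\int a^j\varphi_{\ell j}\,d\nu_i .$$
The generating function of the linearized mixture is
$$
\sum_{n+j\le k}\frac{(\tau_i+\Phi_i)^n(-\tau_i)^j}{n!\,j!}=\sum_{j\le k}\frac{\Phi_i^j}{j!}.
$$
It is regular. Since $\Phi_i$ starts in degree two, it agrees with $e^{\Phi_i}$ in all degrees up to $2k+1$. By (A.12) and the choice of $\pi$, we have $\Phi_0-\Phi_1=\eta s^2\psi$ in these degrees. Therefore
$$
\sum_{j\le k}\frac{\Phi_0^j}{j!}\quad\text{and}\quad e^{\eta s^2\psi}\sum_{j\le k}\frac{\Phi_1^j}{j!}\quad\text{agree in all degrees up to }2k+1. \tag{A.14}
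$$

*Step 4: the edge noise.* The signs $\xi_e$ multiply the second generating function by $\prod_e\cosh(\sqrt h\,\zeta_e)$. The coefficients of this product lie between zero and those of $\prod_ee^{h\zeta_e^2/2}=e^{\eta s^2\psi}$, so it is regular.

The two products differ only at monomials having an exponent of at least four. In degree $2j\le2k$ there are at most $CN^{2(j-1)}$ such monomials with a nonzero coefficient, and each coefficient is at most $Cs^{2j}N^{-j}$. Their total norm is at most $Cs^{2j}/N$.

Let $\Psi_0^\circ$ and $\Psi_1^\circ$ be the linearized generating functions, the second including the noise. By (A.11), (A.14) and regularity, for small $s$,
$$
\|\Psi_0^\circ-\Psi_1^\circ\|\le C(s^{2k+2}+s^4/N). \tag{A.15}
$$

*Step 5: removing the linearization.* Fix either prior. Write the exact vector $x$ as $x^\circ+\Delta$, where
$$
x_e^\circ=\sqrt{b_e}\sum_l\beta_lu_e^l\ \ \big(+\sqrt h\,\xi_e\text{ for }\mathsf M_1\big),\qquad\Delta_e=\sqrt{b_e}\sum_{|S|\ge2}\ \prod_{l\in S}\beta_lu_e^l .
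$$
Using primes for an independent copy, put
$$A_0=\langle x^\circ,x^{\circ\prime}\rangle,\quad A_1=\langle\Delta,x^{\circ\prime}\rangle,\quad A_2=\langle x^\circ,\Delta'\rangle,\quad A_3=\langle\Delta,\Delta'\rangle .$$
If $\Psi$ is the exact generating function, then
$$
\|\Psi-\Psi^\circ\|^2=\mathbb E\big[e^{A_0}(e^{A_1}-1)(e^{A_2}-1)+e^{A_0+A_1+A_2}(e^{A_3}-1)\big]. \tag{A.16}
$$

Condition on the numbers and labels of the spikes. Each $A_i$ is then a sum of boundedly many terms of the form $\sum_ec_e\epsilon_e$ or $\sum_{i<j}c_{ij}\epsilon_i\epsilon_j$, where the $\epsilon$'s are independent uniform signs. By (A.2), each term has $L^p$ norm at most $pN\max_e|c_e|$.

The summands of $x_e^\circ$ are $O(sN^{-1/2})$, and those of $\Delta_e$ are $O(s^2N^{-1})$. Hence, for $p\ge2$,
$$
\|A_0\|_{L^p}\le Cps^2,\qquad\|A_1\|_{L^p}+\|A_2\|_{L^p}\le Cps^3N^{-1/2},\qquad\|A_3\|_{L^p}\le Cps^4N^{-1}.
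$$
For small $s$, these bounds imply $\mathbb E\exp(8\sum_i|A_i|)\le C$. Applying $|e^x-1|\le|x|e^{|x|}$ and Hölder's inequality in (A.16) gives
$$\|\Psi-\Psi^\circ\|^2\le Cs^4/N .$$

Finally, $\mathsf M_0\ge\mathsf P/2$, because $n=0$ has probability at least $1/2$. Thus
$$
H^2(\mathsf M_0,\mathsf M_1)\le\sum\frac{(\mathsf M_0-\mathsf M_1)^2}{\mathsf M_0}\le2\|\Psi_0-\Psi_1\|^2 .
$$
Together with (A.15) and the triangle inequality, this proves the claim. ∎

### Proof of Lemma 2

We have
$$\log p(y;\lambda,\theta)=\log\lambda+(y-1)\log(\lambda+\theta y)-\lambda-\theta y-\log y!.$$
On compact subsets of $(0,\infty)\times[0,1)$, its partial derivatives of orders one to four are bounded by a fixed polynomial in $y$. All moments of the GP law are uniformly bounded on these sets.

It follows that the square roots of the mass functions considered below have derivatives up to order four that are bounded in $\ell^2$. For the two-point mixture, this holds because the derivatives of each component are bounded by a polynomial in $y$ times that component.

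Write $p=p(\cdot;\lambda,\theta_0)$ and define
$$
S_1=\frac{d}{d\theta}\log p\Big(\cdot\,;\lambda\frac{1-\theta}{1-\theta_0},\theta\Big)\Big|_{\theta=\theta_0},\qquad S_2=\frac{\partial_\lambda^2p}{p}.
$$
By Taylor's formula in $\ell^2$, the square root of the first mass function in the lemma is
$$\sqrt p\,(1+hS_1/4)+O(h^2).$$
The mixture is even in the shift $\sqrt{hb}$, so its square root is
$$\sqrt p\,(1+hbS_2/4)+O(h^2).$$

At $\theta_0=0$, direct differentiation gives
$$S_1=\lambda S_2=\frac{(y-\lambda)^2-y}{\lambda}.$$
By the mean value theorem, $|S_1-bS_2|$ is therefore at most $\theta_0+|\lambda-b|$ times a fixed polynomial in $y$. Taking the $\ell^2$ norm of the difference of the two expansions proves the lemma. ∎

### Proof of Theorem 2 ii)

Put $s^2=s_0^2N\delta_k(\theta_0)$, where $s_0$ is a small constant. Let $h=\eta s^2/N$ and $\theta_1=\theta_0+h/2$. Then $\rho_1=(1-\theta_1)^{-2}$ satisfies $\rho_1-\rho_0\asymp\delta_k(\theta_0)$.

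Under hypothesis $i\in\{0,1\}$, draw $\lambda$ independently at each time from prior $i$ of Proposition 2. Given $\lambda$, draw independent GP edges with parameter $\theta_i$ and means $\mu_e=\lambda_e/(1-\theta_0)$.

*Distance between the hypotheses.* Consider the kernel that replaces each count $y$ by a sum of $y$ independent $\mathrm{Borel}(\theta_0)$ variables. It maps $\mathsf M_0$ to the one-snapshot law under hypothesis 0. It maps $\mathsf M_1$ to a mixture of products of the two-point GP mixtures in Lemma 2.

A kernel does not increase $H$. Moreover, $H^2$ is jointly convex and is subadditive over products. Since $|\lambda_e-b_e|\le Cs/\sqrt N$, Proposition 2 and Lemma 2 bound the squared distance between the laws of all $T$ snapshots by
$$
CT\Big(s^{4k+4}+\frac{s^4}N+N^2h^2\big(\theta_0^2+s^2/N\big)\Big)\le C\Big(Ts^{4k+4}+\frac{Ts^4}N+Ts^4\theta_0^2\Big)\le Cs_0^4 .
$$
Total variation is at most $H$, so it is at most $\varepsilon/2$ for small $s_0$.

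*Membership in the class.* For a spike with label $(\ell,a)$,
$$
\log(1+\beta u_e)=\tfrac12\log(1-\beta^2)\,w_e^\ell+\operatorname{artanh}(\beta)\,u_e .
$$
Also $\log b_e=(\log2)\sum_{\ell\ge1}w_e^\ell$. Hence $\log\mu_e$ has the form (1), with a constant vector $\mathbf a$ and the following columns of $X$:

- the $q$ columns $(\log2+O(N^{-1}))^{1/2}\,w^\ell$, for $\ell\ge1$;
- the $n\le k$ columns $(\operatorname{artanh}\beta_l)^{1/2}\,u^l$;
- $k-n$ zero columns.

The centered Gram matrix of the first $q$ columns has all its eigenvalues at least $cN$, because $S_0$ contains a fixed fraction of the nodes. Interlacing gives A3. Assumption A1 holds when $B$ is large in terms of $\bar\theta$.

For A2, divide the nodes into cells according to their class and their signs $(v_i^1,\dots,v_i^n)$. Every vector in $\mathcal V_t$ is constant on cells. Except with probability $CTe^{-cN}$, every cell at every time has at least $N/(2^{d+2}(d+1))$ nodes, and then A2 holds. Conditioning the priors on this event changes the total variation by less than $\varepsilon/2$.

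Finally, suppose $k=d$. Then $q=0$ and $b_e=1$. Take
$$\mathbf x_i=\Big(\big(\tfrac12\operatorname{artanh}\beta_l\big)^{1/2}v_i^l\Big)_{l\le n},$$
padded with zeros. The norm of $\mathbf x_i$ is $O(N^{-1/4})$ and does not depend on $i$. Thus $\log\mu_{ijt}=f_t-\|\mathbf x_{it}-\mathbf x_{jt}\|^2$ for a suitable $f_t$, which is $\mathcal M_3$ with $\alpha_i=0$. ∎

### Proof of Theorem 1 ii)

Take the two hypotheses of the previous proof at the Poisson point. Their dispersion ratios are $1$ and $\rho'$, with $\rho'-1\asymp\delta_k$. Apply the $\mathrm{Borel}(\theta_0)$ kernel to every edge, where $\theta_0=1-\rho_0^{-1/2}$. Total variation does not increase.

The Borel law has mean $(1-\theta_0)^{-1}$ and variance $\theta_0(1-\theta_0)^{-3}$. All the means are therefore multiplied by $(1-\theta_0)^{-1}$. By the law of total variance, the dispersion ratios become
$$
\rho_0\qquad\text{and}\qquad\rho_0+\frac{\rho'-1}{1-\theta_0},
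$$
the same on every edge.

The new probability generating functions are compositions of GP and Borel generating functions. They are uniformly bounded on a fixed neighbourhood of one, so A1 holds for large $B$. Assumptions A2 and A3 are unchanged. Both hypotheses are thus mixtures of laws in $\mathcal P_k$. ∎

### Proof of Corollary 1

Part i) follows from Theorem 1 i) and from Theorem 2 ii) with $\theta_0=0$.

For part ii), consider the two mixtures in Theorem 2 ii). Under the first, the interval contains $\rho_0$ with probability at least $1-\varepsilon$. It contains $\rho_1$ with probability at least $1-2\varepsilon$, by coverage under the second mixture and the total variation bound. It therefore contains both values with probability at least $1-3\varepsilon$. The same holds under at least one law in the first mixture. ∎
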